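# A Short Proof that Breakpoints Suffice for Time-Dependent Shortest Path Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

When travel times change during the day, a vehicle can reduce its driving time by waiting along the way. Consider a network with positive, continuous, piecewise linear, first-in first-out travel times and free waiting. He, Boland, Nemhauser and Savelsbergh showed that a path of minimum travel time within a given horizon can be found in a time-expanded network made of two shortest path trees per breakpoint. Their proof rests on a theorem of Foschini, Hershberger and Suri about minimum duration paths.

We give a direct proof, whose main step is that $r-1$ linear equations cannot determine $r$ unknowns. The minimum duration theorem becomes a corollary. We also obtain short correctness proofs for two dynamic discretization discovery algorithms: that of He et al. for minimum duration, under their strict first-in first-out assumption, and a variant of their minimum travel time algorithm with modified waiting arcs.

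**keywords:** time-dependent travel times, waiting, breakpoints, time-expanded networks, extreme points

## 1 Introduction

On a congested road network, choosing when to drive can matter as much as choosing where. The Minimum Travel Time Path Problem (MTTP) asks for a route and a schedule, within a given horizon, that minimize the time spent moving. The Minimum Duration Path Problem (MDP) instead minimizes the time between leaving the source and reaching the sink. Throughout, travel times are positive, continuous and piecewise linear, and have the First-In First-Out (FIFO) property.

Foschini et al. (2014) showed that the MDP can be solved with two shortest path computations per breakpoint of the travel time functions. The main theorem of He et al. (2019), given in their Proposition 1, Corollary 1 and Proposition 2, extends this to the MTTP. It says that some optimal path meets a breakpoint in every stretch of uninterrupted travel, that an explicit time-expanded network is therefore exact, and that the MTTP is polynomial in the size of the network and the number of breakpoints.

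Their proof has four steps:

1. Each stretch of an optimal path solves an auxiliary MDP on a smaller horizon.
2. The theorem of Foschini et al. is applied to that MDP. This theorem depends on concavity properties of the earliest arrival function of the whole network.
3. Stretches are exchanged one at a time, with separate cases when a new stretch merges with a neighbor.
4. The resulting stretches are located in shortest path trees.

We replace the first three steps, including the imported theorem, by one count of tight constraints at a vertex of a polytope. The count treats all stretches at once, leaves the route unchanged, and does not use FIFO. The fourth step becomes a containment of two time intervals. We never assume that the path we start from is optimal, so the existence of an optimum comes out of the proof. Ties between shortest paths and non-strict FIFO need no separate treatment.

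Section 2 gives the definitions and discusses earlier work. Section 3 contains the entire proof of the theorem. Section 4 applies it to dynamic discretization discovery (DDD) algorithms.

## 2 Problem Description

An instance consists of a digraph $D=(N,A)$ with $N=\{1,\dots,n\}$ and $n\ge2$, a horizon $[0,T]$, and a positive, continuous, piecewise linear function $c_{i,j}$ on $[0,T]$ for each arc. We extend each $c_{i,j}$ to the real line by keeping it constant beyond each end of the horizon. FIFO means that $t+c_{i,j}(t)$ is nondecreasing, and *strict* FIFO that it is strictly increasing.

A timed node $(i,t)$ is a *breakpoint* if two linear pieces of some $c_{i,j}$ meet at $t\in(0,T)$. We also count $(1,0)$ and $(n,T)$ as breakpoints. Let $K$ be the number of breakpoints. Declaring further timed nodes to be breakpoints does not affect any proof.

A *timed path* is a walk $i_1,\dots,i_{m+1}$ with departure times $t_1,\dots,t_m$ satisfying

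$$t_k+c_k(t_k)\le t_{k+1},\qquad k=1,\dots,m-1, \tag{1}$$

where $c_k=c_{i_k,i_{k+1}}$. It is *waiting-free* if equality holds throughout (1). It is *feasible* if $i_1=1$, $i_{m+1}=n$, $t_1\ge0$ and $t_m+c_m(t_m)\le T$. We assume that a feasible timed path exists.

The MTTP minimizes the *travel time* $\sum_k c_k(t_k)$ over feasible timed paths. The MDP minimizes the *duration* $t_m+c_m(t_m)-t_1$. Replacing a cycle by waiting lowers the travel time and does not raise the duration. Allowing walks is therefore harmless, and an optimal MTTP solution repeats no node.

**Example.** Take the path $1\to2\to3\to4$ with $T=10$, $c_{1,2}(t)=1+t$ and $c_{2,3}(t)=6-t/2$. Let $c_{3,4}$ interpolate the values $2,1,1,7$ at the times $0,7,8,10$. By (1), $c_{2,3}(t_2)\ge12-t_3$, so the travel time is at least $13+t_1-t_3+c_{3,4}(t_3)\ge6$. The value $6$ is attained only by the departure times $(0,4,8)$. The optimal path thus waits at node 2, and its two stretches of travel meet the breakpoints $(1,0)$ and $(3,8)$.

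Problems with a fixed start or end time are classical. For $b=(i,t)$, let $F_b(j)$ be the earliest arrival time at $j$ when leaving $i$ no earlier than $t$. Let $B_b(j)$ be the latest departure time from $j$ that allows $i$ to be reached by time $t$. These labels are defined whenever $D$ has the relevant path. They are nondecreasing in $t$, and $F_b(i)=B_b(i)=t$.

Under FIFO, Dijkstra's algorithm computes a *forward tree* directed away from $b$ on the timed nodes $(j,F_b(j))$, and a *backward tree* directed towards $b$ on the timed nodes $(j,B_b(j))$. Every tree arc $((j,s),(k,s'))$ has $(j,k)\in A$ and $s'=s+c_{j,k}(s)$ (Orda and Rom 1990, Dean 2004). The backward computation reverses an arc by taking the largest $s$ with $s+c_{j,k}(s)=s'$, which exists by continuity. Ties between tree arcs may be broken arbitrarily. Following He et al. (2019), we call the union of the two trees the *mangrove* of $b$.

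Growing these trees from breakpoints is the idea of Foschini et al. (2014), and the networks used below are due to He et al. (2019). Polynomial algorithms for models with penalties or limits on waiting are given by Omer and Poss (2019) and He et al. (2020). We do not treat those models, and have not compared our argument with their proofs in detail.

The principle behind our Lemma 1 is old in other settings. In machine scheduling, each block of jobs without idle time can be placed at a kink of a cost function (Garey et al. 1988; see the survey of Vidal et al. 2015). Similar extreme point arguments are standard in lot sizing (Florian and Klein 1971). Our observation is that this principle, applied to a fixed route, removes the need for any minimum duration theory.

## 3 Breakpoint Theory for the MTTP

Besides Dijkstra's algorithm, we use one textbook fact (Schrijver 1986, Chapter 8). A linear function attains its minimum over a nonempty polytope at a vertex, and a vertex is the unique solution of the equations given by the constraints that are tight there.

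**Definition 1** *Cut a timed path wherever (1) is strict. The resulting waiting-free parts are its* travel subpaths. *An* anchor *of a travel subpath is a breakpoint at which it begins one of its arcs, or the breakpoint $(n,T)$ if it ends there.*

**Lemma 1** *The departure times of any feasible timed path can be changed, preserving feasibility and without increasing the travel time, so that every travel subpath has an anchor. A waiting-free path can be kept waiting-free.*

**Proof.** For each $k$, choose a linear piece $[\ell_k,u_k]\subseteq[0,T]$ of $c_k$ containing the given $k$th departure time. Now regard $t_1,\dots,t_m$ as variables, and minimize $\sum_k c_k(t_k)$ subject to (1) and

$$\ell_k\le t_k\le u_k\quad(k=1,\dots,m),\qquad t_m+c_m(t_m)\le T. \tag{2}$$

If the given path is waiting-free, impose (1) with equality. This is a linear program over a polytope that contains the given schedule. Take an optimal vertex.

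Consider a travel subpath of the new schedule, with $r$ arcs. Its $r$ variables occur in exactly $r-1$ tight constraints of (1), and these involve no other variables. Since $r-1$ linear equations cannot determine $r$ unknowns, one of these variables occurs in a tight constraint of (2).

Hence the subpath ends at $(n,T)$, or begins an arc at an end of a linear piece. Travel times are positive, so no arc begins at time $T$, and an arc can begin at time $0$ only from $(1,0)$. Every other end of a piece gives a breakpoint by definition. $\square$

We now recall the network of He et al. (2019).

**Definition 2** *The* time-expanded network with lengths *(TENL) is the union of the mangroves of all breakpoints, together with a waiting arc from each timed node to the next later copy of the same node, if any. A tree arc has length equal to its travel time, and a waiting arc has length zero.*

**Theorem 1** *For every feasible instance with positive, continuous, piecewise linear FIFO travel times, the following hold.*

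*(a) Every shortest path from $(1,0)$ to $(n,T)$ in the TENL gives an optimal solution of the MTTP, and such a path exists.*

*(b) Some optimal solution has an anchor, and so a breakpoint, in each travel subpath.*

*(c) The MTTP reduces to $2K$ shortest path tree computations in $D$ and one shortest path computation in an acyclic network with at most $2Kn$ nodes and $4Kn$ arcs. Suppose that each node's breakpoints are given in order, and that evaluating or reversing an arc function is one operation. Then the total work, including assembly of the network, is $O(K(|A|+n\log n))$.*

**Proof.** (a) Every arc of the TENL points forward in time. So a path in it from $(1,0)$ to $(n,T)$ gives a feasible timed path whose travel time equals its length.

Conversely, take any feasible timed path and apply Lemma 1. Let one of its travel subpaths run from $(u,\alpha)$ to $(v,\beta)$ through the anchor $b$. Its travel time is $\beta-\alpha$. The subpath shows that one can leave $u$ at time $\alpha$ and reach $b$, and go on from $b$ to reach $v$ by time $\beta$. Thus

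$$\alpha\le B_b(u)\le F_b(v)\le\beta. \tag{3}$$

Replace the subpath by the path in the mangrove of $b$ from $(u,B_b(u))$ through $b$ to $(v,F_b(v))$. That path is waiting-free, so its length is $F_b(v)-B_b(u)\le\beta-\alpha$.

By (3), each replacement occupies a subinterval of the time occupied by the original. Waiting arcs therefore join $(1,0)$ to the first replacement, each replacement to the next, and the last to $(n,T)$. So every feasible timed path is matched or beaten by a path in the TENL. As the TENL is finite and acyclic, (a) follows.

(b) Apply Lemma 1 to the optimal solution from (a).

(c) The $2K$ trees have at most $2Kn$ nodes and $2Kn$ arcs in total, and at most one waiting arc leaves each timed node. Each tree takes $O(|A|+n\log n)$ operations (Fredman and Tarjan 1987). By monotonicity of the labels, the copies of any one node come in at most $2n$ sorted lists of total length at most $2K$. Merging them, to find that node's waiting arcs, takes $O(K\log n)$ operations. The acyclic shortest path computation takes $O(Kn)$. $\square$

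Parts (a), (b) and (c) are, respectively, Corollary 1, Proposition 1 and Proposition 2 of He et al. (2019). The result on which they relied follows in the same way.

**Corollary 1** (Foschini et al. 2014) *For some breakpoint $b$, the mangrove path from $(1,B_b(1))$ through $b$ to $(n,F_b(n))$ solves the MDP.*

**Proof.** By FIFO, removing the intermediate waits from a feasible timed path does not delay its arrival. Its duration then equals its travel time. Apply the waiting-free case of Lemma 1, and then (3). The result is a feasible path of the stated form and of no greater duration. There are only finitely many such paths. $\square$

## 4 Dynamic Discretization Discovery Algorithms

The DDD algorithms of He et al. (2019) try to avoid examining every breakpoint. They bound each arc's travel time from below over a window of departure times, and refine the windows as needed. Correctness follows by rounding the optimal paths of Section 3 down to the current discretization.

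### 4.1 A DDD Algorithm for the MDP

As He et al. do, assume strict FIFO in this subsection. Delete the nodes that cannot reach $n$, and write $B_s$ for $B_{(n,s)}$.

The algorithm keeps a list of arrival times, initially $F_{(1,0)}(n)$ and $T$. Each listed time $s$ gives a feasible tree path of duration $s-B_s(1)$. Let $UB$ be the least of these durations.

For consecutive listed times $s<s^+$, give each arc $(j,k)$ the minimum of $c_{j,k}$ over the window $[B_s(j),B_{s^+}(j)]$ as its length. Let $LB_s$ be the resulting distance from $1$ to $n$. A breakpoint $b=(j,t)$ lies *between* $s$ and $s^+$ if $B_s(j)<t<B_{s^+}(j)$. While some pair with $LB_s<UB$ has a breakpoint $b$ between its members, the algorithm adds $F_b(n)$ to the list. Algorithm 1 of He et al. chooses such a pair with least $LB_s$.

**Proposition 1** *Under strict FIFO, the algorithm stops after at most $K$ insertions, and $UB$ is then the minimum duration.*

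**Proof.** The map $t\mapsto F_{(j,t)}(n)$ is a minimum of finitely many increasing bijections of the real line, one per simple path. It is therefore itself an increasing bijection, and its inverse is $s\mapsto B_s(j)$. So $b$ lies between $s$ and $s^+$ exactly when $s<F_b(n)<s^+$. In particular, no breakpoint is used twice.

At termination, take $b$ from Corollary 1 and put $\tau=F_b(n)$. The tree path from $(1,B_\tau(1))$ to $(n,\tau)$ is optimal, since $B_\tau(1)\ge B_b(1)$. If $\tau$ is listed, we are done. Otherwise $s<\tau<s^+$ for consecutive listed times, so $b$ lies between them and $UB\le LB_s$. By monotonicity, each departure time of the tree path lies in its window. Hence $LB_s$ is at most the minimum duration. $\square$

### 4.2 A DDD Algorithm for the MTTP

Here FIFO need not be strict. Let $L$ consist of $(i,0)$ and $(i,T)$ for every node $i$, together with some breakpoints. Call $b\in L$ *unresolved* if a breakpoint at its node lies strictly between $b$ and the next member of $L$ at that node, and let $b^+$ be that next member. Otherwise call $b$ *resolved*, and put $b^+=b$.

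**Definition 3** *The network $\mathcal D_L$ contains a separate copy of the mangrove of each $b\in L$. In it, the forward tree node for $j$ has the window $[F_b(j),F_{b^+}(j)]$, and the backward tree node for $j$ has the window $[B_b(j),B_{b^+}(j)]$. The root belongs to both trees.*

1. *If $b$ is unresolved, add to each of its trees a copy of every arc of $A$ whose ends both appear in that tree. Every copy of an arc $(j,k)$, in any mangrove, has as its length the minimum of $c_{j,k}$ over the window of its tail.*
2. *Join a forward node for $j$ to a backward node for $j$ by a waiting arc of length zero whenever their mangroves are rooted at different nodes of $D$ and the first window starts no later than the second ends.*
3. *Join a start node to every backward node for $1$ whose window ends at time $0$ or later. Join every forward node for $n$ whose window starts at time $T$ or earlier to an end node. These arcs have length zero.*

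**Proposition 2** *A shortest path from start to end in $\mathcal D_L$ has length at most the optimal value of the MTTP. If it visits only resolved mangroves, it gives an optimal solution.*

**Proof.** Take an optimal solution as in Theorem 1(b). It repeats no node, so the anchors of different travel subpaths lie at different nodes. Replace each subpath by a path in the mangrove of its anchor $a$, as in the proof of Theorem 1(a).

Let $b$ be the latest member of $L$ at the node of $a$ that is not later than $a$. Then $a$ lies between $b$ and $b^+$ inclusive. Copy the replacement path into the mangrove of $b$, backward part to backward nodes and forward part to forward nodes. Its arcs are present, because either $a=b$ or the trees of $b$ have been completed.

By monotonicity, each time on the replacement path lies in the window of its copy. So no arc becomes longer, and the conditions for the connecting arcs in items 2 and 3 hold. This proves the first claim.

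In resolved mangroves every window is a single time. A path visiting only these mangroves therefore gives a feasible timed path whose travel time equals its length. By the first claim it is optimal. $\square$

The algorithm repeatedly computes a shortest path in $\mathcal D_L$. If the path visits an unresolved mangrove $b$, it adds to $L$ at least one breakpoint strictly between $b$ and $b^+$. Otherwise it stops. At most $K$ refinements can occur, and by Proposition 2 the final path is optimal. The algorithm may also stop as soon as a known feasible path matches the lower bound.

**Remark.** The mangroves, their completion and the arc lengths are those of He et al., but the waiting arcs differ. Their preprint links consecutive forward trees rooted at the same node of $D$. It also joins a forward node, for each other root node, to only the *first* backward node that satisfies item 2. We do not prove their lower bound (their Proposition 3) for those rules, because as written they omit a needed connection.

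To see this, take the example of Section 2 with every breakpoint in $L$. All mangroves are resolved, so every start-to-end path is a feasible timed path with its true travel time. Under those rules, the waiting arcs at node 2 end at the times $2$, $4.5$, $10$ and $21$. The unique optimal solution waits there until time $4$, so the computed bound exceeds the optimal value $6$. Item 2 supplies the missing arc. Theorem 1 is unaffected.

## 5 Concluding Remarks

For positive, continuous, piecewise linear FIFO travel times with free waiting, the breakpoint theorem of He et al. comes from two independent facts. Piecewise linearity lets any schedule be moved to a vertex of a polytope, where each travel subpath has an anchor. FIFO then supplies a tree path through that anchor within the same time interval. The same two facts give the minimum duration theorem and, with monotonicity of the labels, the bounds used in dynamic discretization discovery.
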